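# Reputation Systems That Withstand Unboundedly Many Sybils

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open network an attacker can create identities for free, stage interactions among them, and lie about any computation it is asked to perform. Known regret bounds for reputation systems deteriorate with the number of fake identities. We remove this dependence entirely, and we also remove the trusted server.

We use the benchmark of Christiano (2016a): the symmetrized payoff that a group $H$ would get by interacting only with its own members. Assuming synchronous rounds, authenticated channels and a public coin, we give for each $\varepsilon$ a peer-to-peer protocol under which every group that follows it has expected regret at most
$$\varepsilon T_H+|H|\,\varepsilon^{-2}\operatorname{polylog}(|H|/\varepsilon).$$
Here $T_H$ is the expected number of interactions offered to members of $H$. There may be any number of other users, all Byzantine, and any number of disjoint pairs may interact at once. The public coin can be dropped if $\varepsilon^{-2}$ is replaced by $\varepsilon^{-5}$. If only groups of size at most $K$ need protection, then with slightly larger regret each user does $\operatorname{poly}(K/\varepsilon)$ amortized work per interaction offered to it. We also show that with simultaneous interactions the additive cost per member must grow at least logarithmically with the size of the group.

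**Keywords:** Online learning, reputation systems, sybil attacks, Byzantine faults, sparse covers

## 1. Introduction

Trust within a village does not depend on how many people live elsewhere. An online community has no such boundary. Its members may be outnumbered to any degree by fake accounts, or *sybils*, which vouch for one another and can imitate whole communities.

Christiano (2016a) showed that honest users can learn to cooperate despite a malicious majority. In his model a server decides which proposed interactions go ahead. After $T$ proposals among $N$ users, every group has regret $O(T^{2/3}N^{1/3})$. But $N$ includes the sybils, and $T$ includes the interactions staged between them. An attacker can make the bound vacuous without ever approaching an honest user.

Can a group have a guarantee that depends only on its own size and activity? Can it have one when nobody is trusted to run the system?

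We answer both questions affirmatively, for synchronous networks with authenticated channels. Fix $\varepsilon>0$. A group $H$ that follows our protocol falls short of Christiano's benchmark, in expectation, by at most $\varepsilon$ per interaction offered to a member, plus a one-time cost of $\operatorname{poly}(1/\varepsilon,\log|H|)$ per member. The number of other users does not appear, even inside a logarithm. The members start as strangers, never need to meet the same partner twice, and are not told who else is in $H$. We use no social graph, trusted seed or identity fee.

There are three obstacles.

The first is that an unbounded population cannot be searched for the honest group. We let every user host a small learning algorithm for the users near it in the history of meetings. A covering argument shows that every group contains enough well-placed hosts to serve it.

The second is that sybils can crowd into an honest host. We use a matrix learning algorithm whose error on a group is governed by the activity of that group, and we require both partners to confirm a meeting before it counts.

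The third is that two partners consult different hosts and may disagree. We show that if they interact with probability equal to the *harmonic mean* of their levels of trust, then their separate guarantees combine. The same rule handles unequal payoffs.

These results address four of the open questions in Christiano (2016a, Appendix F): bounds that count only interactions involving honest users, distributed implementation, simultaneous interactions, and sybilproofness. We do not reach the polylogarithmic work per user that he proposed, and we obtain a square-root rate only with a server and full feedback.

Section 2 gives the model and results, and Section 3 the main ideas. Section 4 describes the core algorithm, which is analyzed in Appendices A and B. Section 5 turns it into a reputation system. The lower bound is in Appendix C.

### 1.1. Related work

**Manipulation-resistant learning:** Our benchmark comes from Christiano (2016a), the closest earlier work. Christiano (2016b) treats prediction with expert advice using a public bulletin board. There, an honest minority pays for its unknown identity through a $\log(N/|H|)$ term per member. Christiano (2017) bounds the damage per manipulative user and improves the bounds when a suitable social graph is given. Learning which peer to follow goes back at least to Awerbuch and Kleinberg (2005). All of these works fix a finite population.

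**Sybil-resistant recommendation:** The influence limiter (Resnick and Sami, 2007) and DSybil (Yu et al., 2009) tolerate many sybils at a cost logarithmic in their number. Resnick and Sami (2008) show that such a cost is necessary in their setting. In those models any number of sybils may rate an item. In ours, a report about a user counts only if that user confirms the meeting.

**Trust networks:** SybilGuard (Yu et al., 2006), transitive trust protocols (Resnick and Sami, 2009) and credit networks (Viswanath et al., 2012) limit an attacker through its links to honest users. The recent system of Ramji et al. (2026) similarly starts from a buyer's trusted network, and that of Prost (2026) uses costly identities. These works do not bound regret against an unknown honest group. Known impossibility results concern certifying distinct identities (Douceur, 2002) or ensuring that sybils never benefit their owner (Cheng and Friedman, 2005; Seuken and Parkes, 2014). We attempt neither.

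**Techniques:** We use specialists (Freund et al., 1997; Blum and Mansour, 2007), second-order bounds (Cesa-Bianchi et al., 2007), and dyadic intervals as in Daniely et al. (2015). Our hosts run matrix multiplicative weights (Tsuda et al., 2005), applied to matrix prediction as in Hazan et al. (2012), with a second-order correction as in Steinhardt and Liang (2014). Our covering lemma is a temporal analogue of sparse covers (Awerbuch and Peleg, 1990), proved by the sampling method of Thorup and Zwick (2005).

## 2. Our model

### 2.1. Reputation without a server

Users have names from an infinite set. Fix a finite nonempty set $H$ of users who follow the protocol. We call them *honest*, and we call everyone else an *outsider*. The protocol does not know $H$. A computationally unbounded adversary controls all outsiders and sees everything except future random draws.

Communication is synchronous and authenticated. A user can send messages to any name it knows. Outsiders can neither impersonate honest users nor interfere with messages between them.

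In each round $t=1,2,\ldots$:

1. The adversary gives some honest users one *partner* each. Partnership between honest users is mutual, while an outsider may partner many users at once. For each honest pair $\{x,y\}$, the adversary privately chooses a distribution on $[-1,1]^2$, with means $\mu_x^t,\mu_y^t$.
2. Users exchange messages.
3. A *public coin* $U^t$, uniform on $(0,1]$, is revealed.
4. Each user accepts or declines. Let $s_x^t=1$ if $x$ and its partner both accept, and $s_x^t=0$ otherwise. If $s_x^t=1$, then $x$ receives and observes a payoff $p_x^t\in[-1,1]$. The payoffs of an honest pair are a fresh draw from its distribution. The adversary chooses all other payoffs.
5. Users exchange messages.

A *proposal* is a pair $(x,t)$ such that $x\in H$ has a partner in round $t$. Let $T_H$ be the number of proposals in the first $T$ rounds. The regret of $H$ is
$$\operatorname{Reg}^{\le T}(H)=\sum_{t\le T}\ \sum_{\text{honest pairs }\{x,y\}}2\min\{\mu_x^t,\mu_y^t\}\;-\sum_{\text{proposals }(x,t),\ t\le T}s_x^tp_x^t .$$
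The first term is Christiano's benchmark $\mathrm{OPT}^{\le T}_{\rm sym}(H)$.

A user's *work* is its computation and communication. Names and real numbers have unit cost, and a matrix exponential costs polynomially many operations. Waiting is free, and a user can ignore a sender or truncate a message for free. We therefore do not model flooding of the underlying network.

In the *server model*, each round offers a finite nonempty set of disjoint pairs, each with a hidden payoff distribution. A central algorithm decides which pairs interact and observes their payoffs. Christiano's model is the case of one pair per round. With *full feedback*, the server also observes the payoffs of rejected pairs. A server can run any peer-to-peer protocol on behalf of all users, and the guarantees below then hold for every $H$.

### 2.2. Results

Throughout, $0<\varepsilon\le1/2$, $\log$ has base 2, and $\kappa=\lceil\log(2|H|)\rceil$.

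**Theorem 1** *For every $\varepsilon$ there is a protocol such that, for every $H$, every adversary and every $T$,*
$$\mathbb E\big[\operatorname{Reg}^{\le T}(H)\big]\le\varepsilon\,\mathbb E[T_H]+O\!\left(\frac{|H|\,\kappa^3\log^3(\kappa/\varepsilon)}{\varepsilon^2}\right).$$
*A server can run it in time polynomial in $1/\varepsilon$ and the total number of pairs offered.*

In Christiano's model $T_H\le2T$ and $|H|\le N$. For $T\ge 8N$, taking $\varepsilon=(N/T)^{1/3}$ recovers his bound up to logarithmic factors.

Theorem 1 protects groups of all sizes, but it does not make a user's work independent of the attacker. A size limit achieves that too.

**Theorem 2** *Fix $\delta\in(0,1]$. For every $\varepsilon$ and $K\ge2$ there is a protocol such that, for every $H$ with $|H|\le K$, every adversary and every $T$,*
$$\mathbb E\big[\operatorname{Reg}^{\le T}(H)\big]\le\varepsilon\,\mathbb E[T_H]+O_\delta\!\left(\frac{|H|\log^{3+\delta}(K/\varepsilon)}{\varepsilon^{2+\delta}}\right).$$
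*The total work of each honest user is at most $(K/\varepsilon)^{O(1/\delta)}$ times its own number of proposals.*

**Theorem 3** *(a) If users have private coins but there is no public coin, Theorems 1 and 2 hold with the additive term multiplied by $\varepsilon^{-3}$. (b) In the server model with full feedback, their regret bounds hold with the additive term multiplied by $\varepsilon$.*

The next result shows that Theorem 1, as modified by part (b), is optimal up to polylogarithmic factors. Its proof uses simultaneous interactions.

**Theorem 4** *Let $\varepsilon\le1/8$ and let $K\ge2$ be a power of two. For every algorithm in the server model, even with full feedback, there are an oblivious adversary, a time $T$ and a set $H$ with $|H|\le K$ such that*
$$\mathbb E\big[\operatorname{Reg}^{\le T}(H)\big]\ge\varepsilon T_H+\frac{|H|\log K}{100\,\varepsilon}.$$

The count $T_H$ includes proposals with outsiders. Appendix C shows that these cannot simply be left out. If small payments can be enforced, however, the approaches made by outsiders can be removed from the bound. The idea of charging for each approach is familiar from spam prevention (Dwork and Naor, 1992).

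**Corollary 5** *Suppose that one partner in each pair is its initiator and pays $\varepsilon$ to the other, whether or not they interact. Let $I_H$ be the number of pairs initiated by members of $H$. If payments are added to the payoffs actually received, Theorems 1 and 2 hold with $T_H$ replaced by $2I_H$.*

**Proof** Consider $\varepsilon T_H$ plus the net payment made by $H$. An honest pair contributes $2\varepsilon$. A mixed pair contributes $2\varepsilon$ if its honest member initiates, and $0$ otherwise. ■

## 3. Sketch of the algorithm

### 3.1. Naive approaches

We could treat every possible group as an expert. But no prior on infinitely many names gives substantial weight to every group of a given size. We could instead let each pair of users learn from its own history. This is immune to sybils, but it needs repeated meetings.

A third option is for each user to run a private copy of a centralized algorithm. However, the guarantee of such an algorithm concerns the total payoff of a group *whose members all follow the same copy*. It says little about any one member, and each copy might err precisely on its owner's decisions.

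### 3.2. Hosts

The members of $H$ therefore need to follow common copies, run by honest users. They will do so without agreeing on who those users are. Everyone hosts a copy, and news of a host spreads for a limited number of hops as users meet. Each user treats the hosts it knows as experts. A dishonest host is then just a bad expert, and its computation never needs to be checked.

Users open a fresh account after at most $D$ meetings. An account can then learn of at most $B=(D+1)^r$ hosts within $r$ hops, and a host needs to admit at most $B$ accounts. So $\log B$ takes the place of $\log N$.

### 3.3. Covering a group

There may be no single honest host that is close to all of $H$. We show that for $r=O(\log|H|)$, each honest proposal can be assigned to a nearby honest host so that the average account is involved with only $O(\log|H|)$ hosts. This assignment is made in hindsight and is used only in the analysis.

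## 4. The core algorithm

### 4.1. Estimating trust

The core algorithm solves a simpler problem, with the same partners and communication. For each proposal $(x,t)$, user $x$ outputs an estimate $\hat h_x^t\in[0,1]$. Then a number $c^t\in[1,G]$ is announced to everyone, and $x$ learns a *feedback* value $g_x^t\in[-c^t,c^t]$. Both may be chosen adversarially.

Let $h_x^t$ be $1$ if the partner of $x$ is honest and $0$ otherwise. Summing over proposals up to round $T$, define
$$R=\sum g_x^t\,(h_x^t-\hat h_x^t),\qquad V=\sum (c^t)^2 .$$

**Theorem 6** *Let $G\ge1$ and $0<\theta\le1/(2G)$.*

*(a) For every real $b\ge2$ and integer $k\ge1$ there is a deterministic protocol $\mathcal E_{\theta,b,k}$ such that, in every execution with $2|H|\le b^k$,*
$$R\le\theta V+O\big(|H|\,b^2k^3\log^3(bk/\theta)/\theta\big).$$
*Each honest user's work is at most $(bk/\theta)^{O(k)}$ times its number of proposals.*

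*(b) There is a deterministic protocol $\mathcal E_\theta$ such that, for every $H$ and in every execution,*
$$R\le2\theta V+O\big(|H|\,\kappa^3\log^3(\kappa/\theta)/\theta\big).$$
*A server can run it in time polynomial in $1/\theta$ and the number of pairs offered.*

We now define $\mathcal E_{\theta,b,k}$. Let $J$ be the least positive integer with $2^{J-1}\ge(35b/\theta)^2(kJ)^3$, and set
$$D=2^{J-1},\quad r=2k,\quad B=(D+1)^r,\quad L=\ln(2BD),\quad \eta=\sqrt{L/D}.$$
Since $L\le3kJ$, we have
$$20\,bkJ\sqrt L\le\theta\sqrt D. \tag{1}$$
In particular $\eta G\le1/4$ and $G^2\le D$. The minimality of $J$ gives
$$J=O(\log(bk/\theta)),\qquad D=O(b^2k^3J^3/\theta^2). \tag{2}$$

### 4.2. Two learning subroutines

**Combining advice.** A *combiner* with rate $\lambda\le1/(2G)$ maintains weights $w_e$ for a set of specialists. A specialist $e$ may be added at any time, with an initial weight $\pi_e$. At each step a nonempty set of specialists is awake, and each of them gives advice $a_e\in[0,1]$. The combiner outputs the weighted average $\hat h$ of this advice. On feedback $g\in[-G,G]$, it multiplies each awake weight by $1+\lambda g(a_e-\hat h)$.

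**Lemma 7** *Suppose the initial weights sum to at most $\Pi$. For every specialist $e$, summing over the steps at which it is awake,*
$$\sum g\,(a_e-\hat h)\le\frac{\ln(\Pi/\pi_e)}{\lambda}+\lambda\sum g^2 .$$

**Ledgers.** A *ledger* is a symmetric matrix $S$ of dimension $2BD$, initially zero. In each round it receives a batch of *queries*. A query is an ordered pair $(\alpha,\beta)$ of coordinates, and no coordinate occurs twice in a batch. With $W=\exp(S)$, the *answer* $a$ to $(\alpha,\beta)$ is the point of $[0,1]$ closest to $W_{\alpha\beta}/W_{\alpha\alpha}$.

Each query then receives feedback $g\in[-G,G]$. Put $\tilde g=g$ if $g(W_{\alpha\beta}-aW_{\alpha\alpha})\le0$, and $\tilde g=0$ otherwise. With $\mathbf e_\alpha$ denoting a standard basis vector, the update is
$$A=\sum_{\text{batch}}\tilde g\left(\tfrac12\mathbf e_\alpha\mathbf e_\beta^\top+\tfrac12\mathbf e_\beta\mathbf e_\alpha^\top-a\,\mathbf e_\alpha\mathbf e_\alpha^\top\right),\qquad S\leftarrow S+\eta A-\eta^2A^2 .$$

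**Lemma 8** *Let $F$ be a set of coordinates. Suppose that for each coordinate in $F$, the queries containing it satisfy $\sum g^2\le2D$. Then*
$$\sum_{\text{queries }(\alpha,\beta):\ \alpha\in F}g\,\big(\mathbf 1[\beta\in F]-a\big)\le\tfrac72\,|F|\sqrt{LD}.$$

Both lemmas are proved in Appendix A. Lemma 8 places no limit on the number of queries that avoid $F$.

### 4.3. The protocol

**Accounts.** User $x$ acts through the accounts $(x,1),(x,2),\ldots$ in turn. An account closes at the end of the round in which the sum of $(c^t)^2$ over its proposals reaches $D$. Since $1\le (c^t)^2\le D$,
$$\text{an honest account has at most $D$ proposals, and over them }\textstyle\sum(c^t)^2\le2D. \tag{3}$$
Messages on behalf of an account are accepted only from its owner.

A *dyadic interval of level $j$*, for $0\le j<J$, is a set $\{m2^j+1,\ldots,(m+1)2^j\}\subseteq\{1,\ldots,D\}$ with $m$ an integer.

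**State as a client.** Account $u$ keeps a *table* $d_u$, which assigns values in $\{0,\ldots,r\}$ to some accounts. Missing values are $\infty$, and initially the only entry is $d_u(u)=0$. A table is *valid* if, for every $\ell\le r$, at most $(D+1)^\ell$ entries have value at most $\ell$.

The account also keeps a combiner with rate $\eta$. For each $z$ in the table and each dyadic interval $I$, the combiner has a specialist $(z,I)$ of initial weight 1.

**State as a host.** Every account $z$ also serves as a host, even after it closes. It keeps a set of *members*, with depths $f_z(u)\in\{0,\ldots,r\}$. Non-members have depth $\infty$. Initially the only member is $z$, at depth 0.

The host keeps one ledger for each level $j$. In that ledger, each member $u$ is given on admission a *column* coordinate $[u]$, and a *row* coordinate $[u,I]$ for each dyadic interval $I$ of level $j$. Lemma 9 will show that there are enough coordinates.

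**One round.** Suppose account $u$ has its $i$th proposal.

1. *Introductions.* The partners exchange account names and tables. An invalid or missing table is treated as empty. If partner $y$ does not name an account of its own, $(y,1)$ is used. Let $v$ be the partner's account and $d$ its table. For each $z$ with $d(z)<r$, account $u$ sets $d_u(z)\leftarrow\min\{d_u(z),d(z)+1\}$.

2. *Requests.* Account $u$ sends $(u,i,v)$ to every host in its updated table.

3. *Admissions.* Each host $z$ reads the requests of its existing members. For each such request $(u,i,v)$, if $u$ had depth $\ell<r$ at the start of the round, the host sets $f_z(v)\leftarrow\min\{f_z(v),\ell+1\}$. It then reads the requests of the accounts just admitted. From each member it reads at most one request per round, and at most $D$ in total.

4. *Answers.* A host *confirms* a pair of distinct members $u,v$ if it has just read requests $(u,i,v)$ and $(v,i',u)$ with $i,i'\in\{1,\ldots,D\}$. For each level $j$, it submits the query $([u,I],[v])$ to the level-$j$ ledger, where $I$ is the level-$j$ interval containing $i$, and sends the answer to $u$. It does the same with the roles of $u$ and $v$ exchanged.

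5. *Estimate.* Specialist $(z,I)$ is awake if $i\in I$. Its advice is the answer from $z$ for the level of $I$, or $0$ if no answer in $[0,1]$ arrives. Account $u$ outputs the estimate of its combiner.

6. *Feedback.* Account $u$ updates its combiner and sends its feedback to the hosts in its table. A host that confirmed $u$'s pair uses this value for the queries on $u$'s rows. It substitutes $0$ if the value is missing or lies outside $[-c^t,c^t]$.

Confirmed pairs are disjoint, so no coordinate occurs twice in a batch.

## 5. From trust estimates to a reputation system

We now derive Theorems 1–3 from Theorem 6. Fix $\gamma\in(0,1/2]$. A user $x$ with partner $y$ proceeds as follows, where we omit the round index.

- Obtain an estimate $\hat h_x$, and send $q_x=\gamma+(1-\gamma)\hat h_x$ to $y$.
- Receive $q_y$. Replace it by $\gamma$ if it is missing or lies outside $[\gamma,1]$.
- Accept if and only if $U\le\sigma$, where $\sigma=2q_xq_y/(q_x+q_y)$.
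- Use the feedback $g_x=s_xp_x/q_x$, with $c=\min\{2/U,1/\gamma\}$ and $G=1/\gamma$.

If $s_x=1$ then $U\le\sigma\le2q_x$, so $|g_x|\le c$ as required.

**Proof of Theorem 1** Whatever the partner does, $g_xq_x=s_xp_x$. For an honest pair, condition on everything before the coin is revealed. Since $\sigma/q_x+\sigma/q_y=2$,
$$\mathbb E[g_x+g_y]=\frac{\sigma}{q_x}\mu_x+\frac{\sigma}{q_y}\mu_y\ge2\min\{\mu_x,\mu_y\}.$$
So $\sum gq$ is the payoff of $H$, while $\sum gh$ is at least the benchmark in expectation. Using $h-q=(1-\gamma)(h-\hat h)-\gamma(1-h)$, we get
$$\mathbb E\big[\operatorname{Reg}^{\le T}(H)\big]\le\mathbb E\sum g\,(h-q)\le(1-\gamma)\,\mathbb E[R]+\gamma\,\mathbb E\sum|g|. \tag{4}$$

Under the same conditioning, every proposal satisfies $\mathbb E|g_x|\le\sigma/q_x\le2$ and
$$\mathbb E[c^2]=\frac{2\gamma}{\gamma^2}+\int_{2\gamma}^1\frac{4}{u^2}\,du\le\frac4\gamma .$$
Take $\gamma=\varepsilon/4$ and $\theta=\varepsilon^2/64$, so that $\theta G\le1/2$. Then $\gamma\,\mathbb E\sum|g|$ and $2\theta\,\mathbb E[V]$ are each at most $\varepsilon\,\mathbb E[T_H]/2$. Obtain the estimates from $\mathcal E_\theta$. The theorem follows from (4) and Theorem 6(b). ■

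**Proof of Theorem 2** Keep the same $\gamma$ and $\theta$, and use $\mathcal E_{\theta,b,k}$ with
$$\Lambda=\frac{\log(2K)}{\varepsilon},\qquad b=2\Lambda^{\delta/2},\qquad k=\left\lceil\frac{\log(2K)}{\log b}\right\rceil .$$
Then $b^k\ge2K$ and $\log(bk/\theta)=O(\log\Lambda)$. Since $\log b\ge(\delta/2)\log\Lambda$, we have $k\log(bk/\theta)=O(\log(K/\varepsilon)/\delta)$. Substituting into Theorem 6(a) and using (4) gives both claims. ■

**Proof of Theorem 3** (a) Let each user accept with probability $\sqrt\sigma$, using its private coins. An honest pair still interacts with probability $\sigma$, so (4) holds. Use $c=G=1/\gamma$. Now $V=T_H/\gamma^2$ and $\mathbb E|g_x|\le\sqrt\sigma/q_x\le\sqrt{2/\gamma}$. Take $\gamma=\varepsilon^2/8$ and $\theta=\varepsilon\gamma^2/4=\varepsilon^5/256$.

(b) The server accepts each pair with probability $\sigma$ and uses $g_x=\sigma p_x/q_x$, with $c=G=2$. The conditional means of $g_x$ and $g_xq_x$ are unchanged, so (4) holds. Now $V=4T_H$ and $|g_x|\le2$. Take $\gamma=\varepsilon/4$ and $\theta=\varepsilon/16$.

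In both cases $\theta G\le1/2$, and $\gamma\,\mathbb E\sum|g|$ and $2\theta\,\mathbb E[V]$ are each at most $\varepsilon\,\mathbb E[T_H]/2$. The two preceding proofs then apply with the new value of $\theta$. ■

## 6. Conclusion

Given synchronous authenticated communication, a group of strangers can learn to cooperate at a cost determined by its own size and its own meetings. The group needs no server and no limit on the number of attackers. Our protocol is not yet practical, and Appendix D lists the main remaining gaps.

## Appendix A. Analysis of the learning subroutines

Both proofs use the inequality $e^{u-u^2}\le1+u$, valid for $|u|\le1/2$.

**Proof of Lemma 7** Weights stay positive. Each update preserves the total weight, because $\sum_{\text{awake}}w_e(a_e-\hat h)=0$. Hence $w_e\le\Pi$ at all times, and
$$\ln\frac{\Pi}{\pi_e}\ge\sum\ln\big(1+\lambda g(a_e-\hat h)\big)\ge\lambda\sum g\,(a_e-\hat h)-\lambda^2\sum g^2 .\qquad\blacksquare$$

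**Proof of Lemma 8** The queries in a batch use disjoint coordinates. So $A$ is block diagonal, with blocks
$$\tilde g\begin{pmatrix}-a&1/2\\1/2&0\end{pmatrix},$$
and $\|\eta A\|\le\frac32\eta G\le\frac12$. By the definition of $\tilde g$,
$$\operatorname{tr}(WA)=\sum_{\text{batch}}\tilde g\,(W_{\alpha\beta}-aW_{\alpha\alpha})\le0 .$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. It gives
$$\operatorname{tr}e^{S+\eta A-\eta^2A^2}\le\operatorname{tr}\big(We^{\eta A-\eta^2A^2}\big)\le\operatorname{tr}W+\eta\operatorname{tr}(WA)\le\operatorname{tr}W .$$
Thus $\operatorname{tr}e^S\le2BD$ at all times, and every eigenvalue of $S$ is at most $L$.

Let $w$ be the indicator vector of $F$. Then $w^\top Sw\le L|F|$. Expanding $S$ as a sum over rounds,
$$\sum w^\top Aw\le\frac{L|F|}{\eta}+\eta\sum\|Aw\|^2. \tag{5}$$
A query contributes
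$$\tilde g^2\big((w_\beta/2-aw_\alpha)^2+w_\alpha/4\big)\le\tfrac54\,g^2(w_\alpha+w_\beta)$$
to $\|Aw\|^2$. So the right side of (5) is at most $|F|(L/\eta+\frac52\eta D)=\frac72|F|\sqrt{LD}$.

A query contributes $\tilde g\,w_\alpha(w_\beta-a)$ to the left side. This is at least $g\,w_\alpha(w_\beta-a)$. Indeed, if $\tilde g\ne g$, then either $a=1$ and $g>0$, or $a=0$ and $g<0$. In both cases $g(w_\beta-a)\le0$. ■

## Appendix B. Analyzing the core algorithm

Fix an execution of $\mathcal E_{\theta,b,k}$ with $2|H|\le b^k$.

Divide the rounds into *epochs*. An epoch ends with the first round by whose end at least $|H|$ honest accounts have closed during the epoch, or with round $T$. Each closed account contributes at least $D$ to $V$, so
$$\text{the number of epochs is at most }1+\frac{V}{D|H|}. \tag{6}$$

Fix an epoch. Let $\mathcal U$ be the set of honest accounts with a proposal in it, and let $n=|\mathcal U|$. Fewer than $|H|$ of these accounts close before the epoch's last round, and each user owns at most one of the others. Hence $n\le2|H|\le b^k$.

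Two accounts of $\mathcal U$ *meet* when they are partners. For $z,u\in\mathcal U$ we define a distance $\rho_t(z,u)$ along time-ordered chains of meetings. Just before the epoch it is $0$ if $z=u$, and $\infty$ otherwise. If $u$ meets $v$ in round $t$, then
$$\rho_t(z,u)=\min\{\rho_{t-1}(z,u),\ \rho_{t-1}(z,v)+1\}.$$
Otherwise $\rho_t(z,u)=\rho_{t-1}(z,u)$. These distances never increase, and
$$|\rho_t(z,u)-\rho_t(z,v)|\le1\quad\text{if $u$ meets $v$ in round $t$ and either distance is finite.} \tag{7}$$

### B.1. Tables and memberships

The first lemma shows that outsiders can neither overfill an honest host nor keep a nearby honest account out of it.

**Lemma 9** *Honest tables are always valid, and an honest host has at most $B$ members. If $\rho_t(z,u)\le r$, then after step 3 of round $t$ both $d_u(z)$ and $f_z(u)$ are at most $\rho_t(z,u)$.*

**Proof** An honest table has one entry of value 0. Any other entry of value at most $\ell$ comes from an entry of value at most $\ell-1$ in one of at most $D$ valid tables. For $\ell\ge1$, the number of entries of value at most $\ell$ is therefore at most $1+D(D+1)^{\ell-1}\le(D+1)^\ell$.

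Similarly, each member other than the host with depth at most $\ell$ was named by a member with depth at most $\ell-1$. The host reads at most $D$ requests from each member. By induction, at most $(D+1)^\ell$ members have depth at most $\ell$.

We prove the last claim by induction on $t$. It holds at the start of the epoch, since $d_z(z)=f_z(z)=0$. Table values and depths never increase, so it suffices to consider the case where $u$ meets $v$ and $\rho_t(z,u)=\rho_{t-1}(z,v)+1\le r$. At the start of the round, $d_v(z)$ and $f_z(v)$ are at most $\rho_{t-1}(z,v)<r$. The table of $v$ is valid, so step 1 gives the bound on $d_u(z)$. Account $v$ sends $z$ a request naming $u$, and by (3) this request is within its quota. So step 3 gives the bound on $f_z(u)$. ■

### B.2. The covering lemma

We now choose the host against which each honest proposal will be compared.

**Lemma 10** *The proposals of the epoch can be given labels in $\mathcal U$ with the following properties.*

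1. *If the proposal of $u$ in round $t$ has label $z$, then $\rho_t(z,u)\le2k-2$.*
2. *Each account's proposals in the epoch form at most $k$ consecutive runs with a constant label.*
3. *Let $C_z$ be the set of $v\in\mathcal U$ that are the partner in some proposal labeled $z$. Then $\sum_z|C_z|\le bkn$.*

**Proof** Let $\mathcal U_0=\mathcal U$. For $1\le\ell<k$, form $\mathcal U_\ell$ by keeping each element of $\mathcal U_{\ell-1}$ independently with probability $1/b$.

The *rank* of $u$ in round $t$ is the largest $\ell<k$ for which some $z\in\mathcal U_\ell$ has $\rho_t(z,u)\le2\ell$. It exists because $\rho_t(u,u)=0$, and it never decreases. Label the proposals of $u$ by such a $z$, changing the label only when the rank increases. This gives properties 1 and 2.

For property 3, fix $v$ and $\ell$. We count the accounts $z$ that occur as the label of some account $u$ in a round $t$ in which $u$ has rank $\ell$ and meets $v$.

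If $\ell=k-1$, there are at most $|\mathcal U_{k-1}|$ such accounts. This has expectation $n/b^{k-1}\le b$.

Suppose $\ell<k-1$. By (7), $\rho_t(z,v)\le2\ell+1$. No $z'\in\mathcal U_{\ell+1}$ has $\rho_t(z',v)\le2\ell+1$, because (7) would then give $u$ a rank above $\ell$. Condition on $\mathcal U_\ell$. List its elements in the order in which they first come within distance $2\ell+1$ of $v$, breaking ties by a fixed rule and omitting those that never do. Every counted $z$ precedes all elements of $\mathcal U_{\ell+1}$ in this list. Each listed element belongs to $\mathcal U_{\ell+1}$ independently with probability $1/b$, so the expected count is at most $b-1$.

Summing over $v$ and $\ell$ gives $\mathbb E\sum_z|C_z|\le bkn$. Some outcome of the sampling therefore satisfies property 3. ■

### B.3. Putting it all together

**Proof of Theorem 6(a)** Label the proposals of an epoch by Lemma 10. Each run of an account $u$ is an interval of its proposal numbers. Split the run into maximal dyadic intervals, of which there are at most two per level. Call each resulting pair $(u,I)$ a *piece*. There are at most $2kn$ pieces of each level.

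For a proposal in a piece $(u,I)$ with label $z$, let $a$ be the advice of specialist $(z,I)$. Write
$$g\,(h-\hat h)=g\,(a-\hat h)+g\,(h-a).$$
Lemmas 7 and 8 hold for all comparators in every execution, so we may apply them to comparators chosen in hindsight.

*The first term.* By Lemma 9, $z$ is in the table of $u$ throughout the piece. So $(z,I)$ is awake exactly on that piece. The combiner has at most $2BD$ specialists. By Lemma 7 and (3), the piece contributes at most $L/\eta+2\eta D=3\sqrt{LD}$. All pieces together contribute at most $6Jkn\sqrt{LD}$.

*The second term.* Fix $z\in\mathcal U$ and a level $j$. In the level-$j$ ledger of $z$, let $F_{z,j}$ consist of the rows $[u,I]$ of the level-$j$ pieces labeled $z$, together with the columns $[v]$ for $v\in C_z$. By Lemma 9 and (7), all these accounts are members of $z$.

A coordinate of an honest account is queried only when that account sends a request, and at most once per round. The feedback for that query has magnitude at most $c^t$, whoever reports it. By (3), $F_{z,j}$ satisfies the hypothesis of Lemma 8.

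Consider a proposal in one of these pieces. There are three cases.

- *The partner is an honest account $v$.* By Lemma 9 and (7), both accounts have $z$ in their tables and are members of $z$. The pair is confirmed, and $[v]\in F_{z,j}$.
- *The partner is an outsider and $z$ confirms the pair.* The column in the query is not in $F_{z,j}$.
- *The partner is an outsider and $z$ does not confirm the pair.* There is no query, and $h=a=0$.

Conversely, every query whose row lies in $F_{z,j}$ comes from one of these proposals and receives that proposal's feedback. The sum of $g(h-a)$ over these proposals is therefore exactly the sum in Lemma 8. Since $\sum_z|F_{z,j}|\le(2+b)kn$, the second terms total at most $\frac72(2+b)Jkn\sqrt{LD}$.

Using $b\ge2$ and $n\le2|H|$, the epoch contributes at most
$$\left(13+\tfrac72b\right)Jkn\sqrt{LD}\le20\,bkJ\,|H|\sqrt{LD}$$
to $R$. By (6) and (1),
$$R\le20\,bkJ\sqrt{LD}\left(|H|+\frac VD\right)\le\theta V+\theta D|H|.$$
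The regret bound now follows from (2).

As a client, an account takes part in at most $D$ rounds and contacts at most $B$ hosts. As a host, it reads at most $BD$ requests in its lifetime and maintains $J$ matrices of dimension $2BD$. Its total work is $(BD)^{O(1)}=(bk/\theta)^{O(k)}$. An account does no work before its first proposal, so the work bound follows. ■

**Proof of Theorem 6(b)** For each $k\ge1$, start a separate copy of $\mathcal E_{\theta,2,k}$ in round $k$. All copies receive the same feedback. Each user combines their estimates with a combiner of rate $\theta$. In it, copy $k$ has initial weight $1/(k(k+1))$ and is awake from round $k$ onward.

We compare with copy $\kappa$, for which $2|H|\le2^\kappa$. The rounds before it starts contribute at most $G|H|\kappa\le|H|\kappa/\theta$ to $R$. By Lemma 7, summed over the users in $H$, the later contribution exceeds that of copy $\kappa$ by at most
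$$\frac{|H|\ln(\kappa(\kappa+1))}{\theta}+\theta V .$$
Part (a) allows arbitrary feedback, so it bounds the contribution of copy $\kappa$. Adding these three bounds gives the claim.

Finally, suppose a server has been offered $P$ pairs. At most $P$ copies have started. Each copy has at most $2P$ accounts in use, and has $D\le\operatorname{poly}(P/\theta)$. Each ledger is zero outside the $O(P)$ coordinates that have been queried, and only those coordinates need to be stored. The running time is therefore polynomial in $P$ and $1/\theta$. ■

## Appendix C. Lower bounds

Christiano (2016a, Appendix F) remarks that simultaneous interactions can force logarithmic regret. Here we need a logarithmic cost *per member*.

**Proof of Theorem 4** Let $n=\log K$ and $m=\lfloor1/(64\varepsilon^2)\rfloor$. The users are the points of $\{0,1\}^n$, and there are $n$ phases of $m$ rounds each. Throughout phase $i$, every user is paired with its neighbor in direction $i$. All payoffs in round $t$ equal $\xi^t$, where the $\xi^t$ are independent uniform signs. Decisions in round $t$ are independent of $\xi^t$, so the expected total payoff of all users is zero.

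Let $Z_i$ be the sum of the signs in phase $i$. Since $\mathbb EZ_i^2=m$ and $\mathbb EZ_i^4\le3m^2$, Hölder's inequality gives $\mathbb E|Z_i|\ge\sqrt{m/3}$. By symmetry, $\mathbb E\max\{Z_i,0\}\ge\sqrt m/4$.

Partition the users into the subcubes whose free directions are $\{i:Z_i>0\}$. Their benchmarks sum to $K\sum_i\max\{Z_i,0\}$, and each subcube $H$ has $T_H=nm|H|$. Summing over the subcubes,
$$\mathbb E\sum_H\big(\operatorname{Reg}^{\le nm}(H)-\varepsilon T_H\big)\ge Kn\left(\frac{\sqrt m}4-\varepsilon m\right)\ge\frac{Kn\sqrt m}{8}\ge\frac{Kn}{100\,\varepsilon},$$
where we used $1/(128\varepsilon^2)\le m\le1/(64\varepsilon^2)$.

Fix a sign sequence for which this bound holds in expectation over the algorithm's coins. This fixes an oblivious adversary and a partition. The sizes of the subcubes sum to $K$, so one of them satisfies the theorem. ■

We also explain why, without payments or full feedback, $T_H$ cannot be replaced by the number of proposals with honest partners. Suppose it could, for some $\varepsilon<1/2$ and some additive term $\phi(|H|)$.

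Offer a user $x$ a long sequence of strangers, each for $m$ consecutive rounds, with all payoffs equal to $-1$. The guarantee for $\{x\}$ bounds the expected number of interactions by $\phi(1)$. So some stranger $y$ is refused in all $m$ of its rounds with probability at least $1/2$. Change the payoffs in those rounds to $+1$, and stop afterward. Refused payoffs are not observed, so this probability is unchanged. The set $\{x,y\}$ then has expected regret at least $m$, which exceeds $2\varepsilon m+\phi(2)$ for large $m$.

## Appendix D. Open questions

**Less work per user:** The work in Theorem 2 is independent of the attacker but polynomial in $K$. Can it be polylogarithmic in $K$ when the number of sybils is unbounded?

**Tighter bounds:** When rejected payoffs are hidden, the cost per member lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}$, up to logarithmic factors. The correct power of $\log|H|$ lies between one and three. With only one pair per round, we do not know whether any growth with $|H|$ is necessary.

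**Incentives:** Honest users spend effort hosting ledgers and reporting feedback. Our guarantees tolerate any number of users who refuse to do this, but they do not make following the protocol a best response.
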